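\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\hf}{\widehat f}
\newcommand{\hF}{\widehat F}
\newcommand{\hP}{\widehat P}
\newcommand{\bF}{\overline F}

\title{Finite-sample optimality of log-concave and $s$-concave likelihood estimators of tail density and of density of sample maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density $f_{(m)}=mfF^{m-1}$ of the maximum of $m$ future observations is estimated from $n$ independent observations by plugging in the maximum likelihood estimator of an $s$-concave density. Here $s\in(-1,0]$ is given, and $s=0$ means log-concavity. No bandwidth or block size is needed. For every $s$-concave $f$ and all $1\le m\le n$, the $L_1$ risk is at most $C(m/n)^{2/5}$, where $C$ depends only on $s$, and this is the minimax rate over the class. The result follows from two finite-sample inequalities for the maximum likelihood estimator. They hold on the whole support, for every $s$-concave $f$, without logarithmic factors. The first bounds the relative error of the density at each point by the best local balance of bias and noise, and it has a matching two-point lower bound in the tail. The second shows that tail probabilities are estimated at the rate of the empirical distribution. Under additional smoothness and curvature conditions, the limit distribution at points moving into the tail is derived. For Weibull distributions with shape above one and $m=n^a$, $0<a<1$, the log-concave estimator converges faster than the second-order kernel plug-in estimator with its optimal bandwidths.
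\end{abstract}

\section{Shape-constrained density estimation of sample maximum}
We observe $X_1,\dots,X_n$, drawn independently from a law $P$ with distribution function $F$ and density $f$. Write $\bF:=1-F$. Fix $s\in(-1,0]$ and, for $v>0$, put
$$\phi(v):=\begin{dcases}(1-v^s)/s & \text{for}~~ s<0\\ -\ln v&\text{for}~~ s=0,\end{dcases}\qquad\qquad \gamma_s:=\frac{-s}{1+s}.$$
\begin{assumption}\label{as1}
$f$ is $s$-concave, that is, $\{f>0\}$ is an interval on which $\phi(f)$ is convex.
\end{assumption}
The class grows as $s$ decreases. For $s=0$ it contains the normal and logistic densities, and the gamma, Weibull and beta densities whose shape parameters are at least one. For $s<0$ it also contains the Pareto and $t$ densities with extreme value index $\gamma\le\gamma_s$. All three domains of attraction are therefore represented, although $F$ is not required to lie in any of them.

Our target is the sample maximum density ({\it smd}) $f_{(m)}:=mfF^{m-1}$. Beirlant and Devroye \cite{BD} and Novak \cite{Nov} showed that the law of the maximum cannot in general be estimated when $m$ is as large as $n$. For $m=o(n)$, Moriyama \cite{Mor} compared the fitted generalized extreme value density (PE) with a plug-in kernel estimator (NE1) and a kernel estimator based on block maxima. PE has a misspecification bias, which for Weibull tails can decay more slowly than any power of $m$. NE1 has relative error of order $(m/n)^{2/5}$, but its optimal bandwidths depend on $m$ and on the unknown tail. In the simulations of \cite{Mor}, standard bandwidth selectors often give very large errors. We ask whether a single fit, with no smoothing parameter, can be optimal for all $m$.

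The fit is the maximum likelihood estimator (MLE) over all $s$-concave densities. It exists almost surely when $n>1/(1+s)$ (Seregin and Wellner \cite{SW}; Doss and Wellner \cite{DW}), which we suppose throughout. We use only its first-order conditions. Let $P_n$ and $F_n$ be the empirical measure and distribution function, and let $X_{(1)}<\dots<X_{(n)}$ be the order statistics. Consider a density $\hf$, with law $\hP$ and distribution function $\hF$, that is positive on $[X_{(1)},X_{(n)}]$ and zero elsewhere. Suppose that $\phi(\hf)$ is convex on this interval and affine on each $[X_{(i)},X_{(i+1)}]$. Its {\it knots} are $X_{(1)}$, $X_{(n)}$ and the points where the slope changes. We call a measurable choice of such an $\hf$ a {\it likelihood estimator} (LE) if
\begin{equation}\label{foc}
D(y):=\int (y-t)_+\,\hf(t)^{-s}\,(P_n-\hP)({\rm d}t)\ \ge\ 0\qquad\text{for all } y\in\mathbb R,
\end{equation}
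with equality at the knots and outside $[X_{(1)},X_{(n)}]$.
\begin{proposition}\label{pr1}
The MLE is an LE.
\end{proposition}
For $s=0$, \eqref{foc} is the characterization of D\"umbgen and Rufibach \cite{DR}. For $s<0$ the likelihood problem is not convex, so it is useful that our results cover every solution of \eqref{foc}. The {\it smd} is estimated by the density
$$\hf_{(m)}:=m\hf\,\hF^{\,m-1}.$$

Its error is governed by the relative errors of $\hf$ and $1-\hF$ at points where $\bF$ is of order $1/m$. The available rates concern other regions. For $s=0$, D\"umbgen and Rufibach \cite{DR} gave uniform rates on fixed compact intervals, and Balabdaoui et al.\ \cite{BRW} gave the limit law at a fixed point. Han and Wellner \cite{HW} obtained fixed-point limits for a different $s$-concave estimator, based on R\'enyi divergence. The global Hellinger rate $n^{-2/5}$ is due to Doss and Wellner \cite{DW} and, in uniform form for $s=0$, to Kim and Samworth \cite{KS}. Kim et al.\ \cite{KGS} proved adaptation to piecewise log-affine densities, up to logarithms. On a set of probability $1/m$, the global rate yields only a relative error of order $m^{1/2}n^{-2/5}$, which does not even tend to zero for $m\ge n^{4/5}$. Nevertheless, M\"uller and Rufibach \cite{MR} found by simulation that the log-concave MLE works well for extremes. The closest earlier work is that of Ryter and D\"umbgen \cite{RD}, who noted that this performance was unexplained and proved consistency properties in the tails.

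Section 2 gives finite-sample bounds for $\hf$ and $\hF$ on the whole support. Section 3 derives the risk and the limit distribution of $\hf_{(m)}$, and treats densities that are $s$-concave only in the upper tail. Section 4 gives lower bounds and compares LE with the estimators of \cite{Mor}. All proofs are in the Appendices. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $s$, and $\asymp$ means equality up to such constants.

\section{Likelihood estimation of density and distribution in the tail}
For $x\in S:=\{0<F<1\}$ set
$$q(x):=F(x)\wedge\bF(x),\qquad h_0(x):=\frac{q(x)}{2Kf(x)},\qquad K:=2^{1/(1+s)}.$$
The length $h_0(x)$ is the local scale of the distribution, and $x\pm h_0(x)\in S$ by Lemma \ref{le1}. For $0<h\le h_0(x)$ define
$$\beta(x,h):=\phi\left(\frac{f(x-h)}{f(x)}\right)+\phi\left(\frac{f(x+h)}{f(x)}\right)\ \ge\ 0 .$$
For $s=0$ this is the second difference of $-\ln f$. Put
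$$\varepsilon_n(x):=1\wedge\inf_{0<h\le h_0(x)}\left\{\beta(x,h)+\frac1{\sqrt{nhf(x)}}\right\}.$$
The two terms play the roles of the relative bias and the relative standard deviation at bandwidth $h$. LE attains their best balance without selecting $h$.

\begin{theorem}\label{th1}
Under Assumption \ref{as1}, every LE satisfies, for all $x\in S$ and $\ell\ge2$,
$$\E\left[1\wedge\left|\frac{\hf(x)}{f(x)}-1\right|^{\ell}\right]\le C_\ell\,\varepsilon_n(x)^\ell,$$
where $C_\ell$ depends only on $s$ and $\ell$.
\end{theorem}

The estimated distribution function has no bias term.
\begin{theorem}\label{th2}
Under Assumption \ref{as1}, every LE satisfies, for all $0<v\le1/2$,
$$\E\sup_{x:\,q(x)\le v}\{\hF(x)-F(x)\}^2\le C\,\frac vn .$$
In particular, $\E\sup_x|\hF(x)-F(x)|\le Cn^{-1/2}$.
\end{theorem}
This is a tail-weighted form, in expectation, of Marshall's inequality. Unweighted inequalities of that type were proved by D\"umbgen et al.\ \cite{DRW} for the convex least squares estimator, and by Kim et al.\ \cite{KGS} for the log-concave MLE at special densities, such as the log-affine ones. The two theorems give a pointwise bound for the {\it smd}.
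\begin{cor}\label{co1}
Under Assumption \ref{as1}, for all $m\ge1$ and $x\in S$,
$$\E\left[1\wedge\left|\frac{\hf_{(m)}(x)}{f_{(m)}(x)}-1\right|^{2}\right]\le C\{1+m\bF(x)\}^2\varepsilon_n(x)^2 .$$
\end{cor}
Proposition \ref{pr1} is proved in Appendix A, and the results of this section in Appendices B and C.

\section{Likelihood plug-in type of estimation of {\it smd}}
\begin{theorem}\label{th3}
Under Assumption \ref{as1}, every LE satisfies, for all $1\le m\le n$,
$$\E\int|\hf_{(m)}-f_{(m)}|\ \le\ C\left\{\int\varepsilon_nf_{(m)}+\left(\frac mn\right)^{1/2}\right\}\ \le\ C'\left(\frac mn\right)^{2/5},$$
where $C$ and $C'$ depend only on $s$.
\end{theorem}

The middle expression is smaller when the tail has little curvature. Where $f$ is twice continuously differentiable, define the curvature and its normalized version by
$$\lambda:=-(\ln f)''-s\{(\ln f)'\}^2,\qquad \chi:=(q/f)^2\lambda .$$
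Since $\phi(f)''=f^s\lambda$, $s$-concavity means $\lambda\ge0$. With $\sigma:=\bF/f$, differentiation gives, above the median,
$$\chi=\sigma\sigma''-\sigma'(1+\sigma')-s(1+\sigma')^2 .$$
Suppose that the smooth von Mises condition
\begin{equation}\label{vm}
\sigma'(x)\to\gamma,\qquad \sigma(x)\sigma''(x)\to0
\end{equation}
holds at the upper endpoint. Then
\begin{equation}\label{chi}
\chi(x)\to\chi_\infty:=(1+s)(1+\gamma)(\gamma_s-\gamma).
\end{equation}
For $s=0$ and the Weibull distribution with shape $\kappa>1$, the same formula gives
\begin{equation}\label{wei}
\chi(x)\sim\frac{1-1/\kappa}{\ln\{1/\bF(x)\}}.
\end{equation}
The normal distribution satisfies \eqref{wei} with $\kappa=2$.

\begin{cor}\label{co2}
Suppose Assumption \ref{as1}.

{\rm (i)} If $S$ is a union of $J$ intervals on each of which $\phi(f)$ is affine, then for $1\le m\le n$
$$\E\int|\hf_{(m)}-f_{(m)}|\le C(Jm/n)^{1/2}.$$

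{\rm (ii)} If $s=0$ and \eqref{wei} holds, then for $2\le m\le n$ and a constant $C_f$ depending on $f$,
$$\E\int|\hf_{(m)}-f_{(m)}|\le C_f\left\{(m/n)^{2/5}(\ln m)^{-1/5}+(m/n)^{1/2}\right\}.$$
\end{cor}
For $m=1$ and $s=0$, part (i) removes the logarithmic factors from the total variation bounds that follow from \cite{KGS}. Those bounds contain a logarithm even for the exponential density.

In extreme value analysis one prefers to restrict only the tail. Let $\widetilde f$ and $\widetilde F$ be an LE and its distribution function computed from the $k$ largest observations, and put
$$\widetilde f_{(m)}:=m\,\frac kn\,\widetilde f\,\left\{1-\frac kn(1-\widetilde F)\right\}^{m-1}.$$
\begin{cor}\label{co3}
Let $f$ be any density whose restriction to $(x_0,\infty)$ is $s$-concave. If $1\le m\le n$, $k>1/(1+s)$ and
$$\frac nm\ln\frac{en}m\ \le\ k\ \le\ \frac{n\bF(x_0)}2,$$
then $\E\int|\widetilde f_{(m)}-f_{(m)}|\le C(m/n)^{2/5}$.
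\end{cor}
The bound is the same over the whole range of $k$, so $k$ does not have to balance bias against variance. If $m/\ln n\to\infty$ and $n/m\to\infty$, then $k=\lceil(n/m)\ln(en/m)\rceil$ is eventually admissible for any fixed $x_0$ with $\bF(x_0)>0$. By \eqref{chi}, a suitable $x_0$ exists whenever \eqref{vm} holds with $-1<\gamma<\gamma_s$. This covers the Pareto, $t$, Burr, Fr\'echet, Weibull and reversed Burr distributions of \cite{Mor} whose index is in that range.

We now turn to the limit distribution at points $x_n\in S$. Put $q_n:=q(x_n)$, $\chi_n:=\chi(x_n)$ and
$$h_n:=\frac{q_n}{f(x_n)}\left(\frac{24^2}{nq_n\chi_n^2}\right)^{1/5},\qquad r_n:=\left(\frac{\chi_n}{24}\right)^{1/5}(nq_n)^{-2/5}.$$
\begin{assumption}\label{as2}
$nq_n\chi_n^2\to\infty$ and $r_n\to0$. For every $T>0$, $f$ is twice continuously differentiable on $[x_n-Th_n,x_n+Th_n]$ for large $n$, and $\lambda/\lambda(x_n)\to1$ uniformly on that interval.
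\end{assumption}
Let $W$ be a two-sided standard Brownian motion and $Y(t):=t^4+\int_0^tW$. Groeneboom et al.\ \cite[Theorem 2.1]{GJWa} proved that almost surely there is exactly one function $H$ such that
\begin{equation}\label{inv}
H\ge Y,\qquad H''\text{ is convex},\qquad \int(H-Y)\dd H'''=0 .
\end{equation}
\begin{theorem}\label{th4}
Suppose Assumptions \ref{as1} and \ref{as2}, and let $m=m_n\ge1$ satisfy $m\bF(x_n)=O(1)$. Then for every LE
$$r_n^{-1}\left\{\frac{\hf_{(m)}(x_n)}{f_{(m)}(x_n)}-1\right\}$$
converges in distribution to $-H''(0)$. Moreover, $\hF(x_n)-F_n(x_n)=o_p\{(q_n/n)^{1/2}\}$.
\end{theorem}
For $s=0$, $m=1$ and a fixed point, this is the limit law in \cite{BRW}.
\begin{cor}\label{co4}
Suppose Assumption \ref{as1}, $m\to\infty$ and $m\bF(x_n)\to\delta>0$. Theorem \ref{th4} applies in the following cases.

{\rm (i)} \eqref{vm} holds with $-1<\gamma<\gamma_s$, and $n/m\to\infty$. Then
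$$r_n\sim\left(\frac{\chi_\infty}{24}\right)^{1/5}\left(\frac m{\delta n}\right)^{2/5}.$$

{\rm (ii)} $s=0$, \eqref{wei} holds with $\kappa>1$, and $n/\{m(\ln m)^2\}\to\infty$. Then
$$r_n\sim\left(\frac{1-1/\kappa}{24\ln m}\right)^{1/5}\left(\frac m{\delta n}\right)^{2/5}.$$
\end{cor}
The proofs for this section are in Appendices D and E.

\section{Comparative study}
We compare LE first with arbitrary estimators and then with those of \cite{Mor}. The comparison is theoretical. The first result shows that the rate in Theorem \ref{th3} is optimal for every $m$.
\begin{theorem}\label{th5}
Let $f_0$ be $s$-concave and twice continuously differentiable on $I:=\{1/(4m)\le\bF_0\le1/(2m)\}$. Suppose that its normalized curvature on $I$ is at least $\chi_*\in(0,1]$, and that $\chi_*^2n/m\ge1/16$. Then every estimator $T_n$ satisfies
$$\sup_f\E_f\int|T_n-f_{(m)}|\ge c\,\chi_*^{1/5}(m/n)^{2/5}.$$
The supremum is over the $s$-concave densities that equal $f_0$ outside $I$ and satisfy $|f/f_0-1|\le1/2$ and $|\lambda_f/\lambda_{f_0}-1|\le1/2$ on $I$. Consequently, for all $1\le m\le n$,
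$$\inf_{T_n}\ \sup_{f\ s\text{-concave}}\E_f\int|T_n-f_{(m)}|\asymp(m/n)^{2/5}.$$
\end{theorem}
Taking $\chi_*$ of order $1/\ln m$ shows that the rate in Corollary \ref{co2}(ii) is also optimal in this local sense when $n/m\ge(\ln m)^2$.

The pointwise bound is optimal in the tail of each individual density. We use the two-point benchmark that Cai and Low \cite{CL} developed for convex regression. Cator \cite{Cat} proved a related asymptotic optimality for the monotone least squares estimator.
\begin{theorem}\label{th6}
There is $q_*>0$, depending only on $s$, with the following property. For every $s$-concave density $f$ and every $x$ with $1/n\le\bF(x)\le q_*$, there is an $s$-concave density $f_1$ such that every estimator $T_n$ satisfies
$$\max_{g\in\{f,f_1\}}\E_g\left[1\wedge\left|\frac{T_n}{g(x)}-1\right|\right]\ge c\,\varepsilon_n(x),$$
where $\varepsilon_n(x)$ is computed from $f$.
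\end{theorem}

Table 1 lists relative errors at $x_n$ when $m\bF(x_n)\to\delta>0$ and $m=n^a$, $0<a<1$. The NE1 column contains the rates of \cite{Mor} with optimal bandwidths, divided by $f_{(m)}(x_n)$. In the LE column, the entries $(m/n)^{1/2}$ are upper bounds from Corollary \ref{co1}, and the others are exact orders from Corollary \ref{co4}.

\begin{table}[h]
\centering
\caption{Orders of the relative error of the {\it smd} estimators}
\medskip
\begin{tabular}{|l|c||c|c|}
\hline
Distribution & $s$ & NE1, optimal bandwidths & LE\\ \hline
Pareto or $t$, $\gamma<\gamma_s$ & $s<0$ & $(m/n)^{2/5}$ & $(m/n)^{2/5}$\\
Pareto, $\gamma=\gamma_s$ & $s<0$ & $(m/n)^{2/5}$ & $(m/n)^{1/2}$\\
Exponential & $s=0$ & $(m/n)^{2/5}$ & $(m/n)^{1/2}$\\
Weibull, $\kappa>1$ & $s=0$ & $(m/n)^{2/5}$ & $(m/n)^{2/5}(\ln m)^{-1/5}$\\
Beta$(p_1,p_2)$, $p_1\ge1$, $p_2>3$ & $s=0$ & $(m/n)^{2/5}$ & $(m/n)^{2/5}$\\ \hline
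\end{tabular}
\end{table}

In each row LE is at least as fast as NE1 with bandwidths chosen from the true distribution. In the Weibull row it has a polynomial rate, whereas the approximation underlying PE is only logarithmic.

The results have some limits. The value of $s$, which acts as an upper bound on $\gamma$, is given. Densities that are unbounded at the upper endpoint are not covered. Optimality refers to the $s$-concave class; if the tail is known to approach a generalized Pareto tail quickly, parametric extrapolation can be faster.

\appendix
\section*{Appendices}
Almost surely the observations are distinct and lie in $S$, where $f$ is positive and continuous. We work on this event and write $\rho:=\hf/f$. The definitions are invariant under the reflection $x\mapsto-x$, so each statement about the right side of a point has a mirror image. Since $\phi(uv)=u^s\phi(v)+\phi(u)$, positive multiples of $s$-concave functions are $s$-concave. We write $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable.

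\section{Preliminaries}
\begin{proof}[Proof of Proposition \ref{pr1}]
Let $\hf$ be the MLE. Replace $\phi(\hf)$ by its linear interpolant at the observations, and set the density to zero outside $[X_{(1)},X_{(n)}]$. The new function is $s$-concave, is at most $\hf$, and has the same values at the observations. If its integral were below one, normalizing it would increase the likelihood. So $\hf$ has the required form.

Let $\Delta$ be piecewise affine and such that $\phi(\hf)+\eta\Delta$ is convex on $[X_{(1)},X_{(n)}]$ for small $\eta>0$. The derivative of $\ln\phi^{-1}(\phi(\hf)+\eta\Delta)$ at $\eta=0$ is $-\Delta\hf^{-s}$. Differentiating the log-likelihood of the normalized perturbation gives $\int\Delta\hf^{-s}\dd(P_n-\hP)\ge0$. We may take $\Delta(t)=(y-t)_+$ for any $y$. We may also take its negative if $y$ is a knot or lies outside the range of the data.
\end{proof}

\begin{lemma}\label{le1}
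Under Assumption \ref{as1}, for $x,t\in S$,
\begin{equation}\label{har}
\left|\{f(t)/f(x)\}^{1+s}-1\right|\le|F(t)-F(x)|/q(x).
\end{equation}
If $|t-x|\le h\le h_0(x)$, then $t\in S$ and
\begin{equation}\label{win}
K^{-1}\le f(t)/f(x)\le K,\qquad |F(t)-F(x)|\le Khf(x)\le q(x)/2 .
\end{equation}
If $s=0$, then $\ln F$ and $\ln\bF$ are concave.
\end{lemma}
\begin{proof}
The function $\Psi(u):=f(F^{-1}(u))^{1+s}$ has right derivative $-(1+s)\,\phi(f)'(F^{-1}(u))$. Hence it is concave on $(0,1)$, a fact given for $s=0$ by Bobkov \cite{Bob}. As $\Psi>0$, the ratio $\Psi(u)/u$ is nonincreasing and $\Psi(u)/(1-u)$ is nondecreasing. This gives \eqref{har} and the last assertion. By \eqref{har}, $K^{-1}\le f/f(x)\le K$ on $\{|F-F(x)|\le q(x)/2\}$. That interval therefore extends at least $h_0(x)$ on each side of $x$, and \eqref{win} follows.
\end{proof}

For an interval $I$, possibly unbounded, let $\omega(I)$ be the supremum of $|(P_n-P)(I')|$ over all intervals $I'\subset I$. Put
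$$N(I):=\omega(I)+\sum_{j\ge-1}\Big[\omega\big(\{F\le2^{-j}P(I)\}\big)+\omega\big(\{\bF\le2^{-j}P(I)\}\big)\Big].$$
Both $\omega$ and $N$ increase with $I$. With $B(x,p):=\{t:|F(t)-F(x)|\le p\}$, define
$$Z(x,p):=\sum_{j\ge0}(j+1)\frac{N(B(x,2^jp))}{2^jp}.$$
In Theorems \ref{th1} and \ref{th2}, randomness enters only through $Z$.
\begin{lemma}\label{le2}
{\rm (i)} $\|Z(x,p)\|_\ell\le C_\ell(np)^{-1/2}$ if $\ell=2$, or if $\ell\ge2$ and $np\ge1$.

{\rm (ii)} Let $\eta>0$. Every interval $I$ that meets $B(x,p)$ and has $P(I)\ge\eta p$ satisfies
$$\frac{N(I)}{P(I)}\ln\left(e+\frac{P(I)}p\right)\le C_\eta Z(x,p).$$
\end{lemma}
\begin{proof}
(i) Let $I$ be a fixed interval with $P(I)\le v$, and let $R$ be the number of observations in it. Then $n\omega(I)\le|R-nP(I)|+2R\,U$, where $U$ is the Kolmogorov statistic of these observations with respect to $P(\cdot\mid I)$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E[(RU)^\ell\mid R]\le C_\ell R^{\ell/2}$. Rosenthal's inequality for the binomial variable $R$ then gives
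$$\|\omega(I)\|_\ell\le C_\ell\, n^{-1}\{(nv)^{1/2}+(nv)^{1/\ell}\}.$$
Summing geometric series gives the same bound for $N(I)$. In the stated cases we obtain $\|N(B(x,2^jp))\|_\ell\le C_\ell(2^jp/n)^{1/2}$, and (i) follows by summation over $j$.

(ii) Let $j$ be the least integer with $2^jp\ge p+P(I)$. Then $I\subset B(x,2^jp)$, $2^jp\le2(1+1/\eta)P(I)$ and $\ln(e+P(I)/p)\le C(j+1)$.
\end{proof}

\section{The estimator between two knots}
The arguments here are deterministic. They use the convexity of the error between consecutive knots, as do \cite{GJWb,DRW,DR,KGS}. We express the bounds as ratios of probabilities, so that they apply at any depth in the tail. A projective change of variable handles $s<0$.

Let $\nu:=\hf^{-s}(P_n-\hP)$. At a knot $\tau$, the function $D$ attains its minimum $0$. Its one-sided derivatives therefore satisfy $\nu(-\infty,\tau)\le0\le\nu(-\infty,\tau]$. So we can split the atom of $P_n$ at $\tau$ into nonnegative left and right parts, in such a way that $\nu$ has mass zero to the left of the cut.

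For consecutive knots $a<b$, let $Q\le P_n$ be the part of $P_n$ between the two cuts, and let $\nu_{ab}:=\hf^{-s}(Q-\hP)$ on $[a,b]$. This measure has mass zero. Since $D(a)=0$, we have $D(y)=\int(y-t)_+\dd\nu_{ab}$ for $y\in[a,b]$. Since $D(b)=0$, $\nu_{ab}$ annihilates all affine functions. Hence
\begin{equation}\label{test}
\int(t-y)_+\dd\nu_{ab}=D(y)\ge0,\qquad y\in[a,b].
\end{equation}
The function $G:=\hf^s=1-s\phi(\hf)$ is affine on $[a,b]$. Integrating it against $\nu_{ab}$ gives $Q[a,b]=\hP[a,b]$. Summing over the intervals between knots gives $F_n(\tau-)\le\hF(\tau)\le F_n(\tau)$ at each knot. In particular,
\begin{equation}\label{mass}
|(\hP-P)[\tau,\tau']|\le\omega[\tau,\tau']\qquad\text{for any knots }\tau<\tau'.
\end{equation}

\begin{lemma}\label{le3}
Suppose Assumption \ref{as1}, and let $a<b$ be consecutive knots of an LE. There is $y_0\in[a,b]$ such that $\rho$ is nonincreasing on $[a,y_0]$ and nondecreasing on $[y_0,b]$. Moreover,
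\begin{align}
(\hP-P)[y,b]&\le CN[y,b] &&\text{for } y_0\le y\le b,\label{over}\\
\rho(y)-1&\le C\max\left\{\frac{N[a,y]}{P[a,y]},\frac{N[y,b]}{P[y,b]}\right\}&&\text{for } a<y<b,\label{up}\\
\int_a^b|\hf-f|&\le CN[a,b],\label{l1}\\
1-\rho(y)&\le C\,\frac{N[a,b]}{P[a,b]}\ln\left(e+\frac{P[a,b]}{q(y)}\right)&&\text{for } a\le y\le b.\label{low}
\end{align}
\end{lemma}
\begin{proof}
{\it Step 1: a change of variable.} For $y\in[a,b)$, put $w(t):=(t-y)/G(t)$ on $[y,b]$. Then $w'=G(y)/G^2>0$. We claim that $\rho$ is a convex function of $w$.

If $s=0$, then $w=t-y$ and $\ln\rho$ is convex. If $s<0$, the convex function $f^s$ is a supremum of affine functions. Each of them can be written as $\alpha_1G(t)+\alpha_2(t-y)$, so its ratio to $G$ is $\alpha_1+\alpha_2w$. Thus $f^s/G$ is convex in $w$. So is $\rho=(f^s/G)^r$, where $r:=-1/s>1$. Taking $y=a$ proves that $y_0$ exists.

For $s<0$ we also need the law of $\xi:=w/w(b)$ under $\hP(\cdot\mid[y,b])$. Its density is proportional to $\hf/w'$, hence to $(1/G)^{r-2}$, and $1/G=(1-G'w)/G(y)$ is affine in $w$. The density is therefore proportional to $L^{r-2}$, where $L$ is affine and positive on $[0,1]$ with maximum one. Either $L(\xi)\ge\xi$ throughout or $L(\xi)\ge1-\xi$ throughout. Hence $\int_0^1L^{r-2}\le1\vee(r-1)^{-1}$ and $1/4\le L\le1$ on $[1/4,3/4]$. It follows that
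\begin{equation}\label{dens}
\text{the density of $\xi$ is at least $c$ on }[1/4,3/4].
\end{equation}

{\it Step 2: proof of \eqref{over}.} Let $y_0\le y<b$. By \eqref{test} and $Q\le P_n$,
\begin{equation}\label{tri}
\int_{[y,b]}w\dd(\hP-P)\le\int_{[y,b]}w\dd(P_n-P)\le\int_y^b\omega[t,b]\dd w(t).
\end{equation}
Suppose $s<0$. The left side is $\int w(1-1/\rho)\dd\hP$, and both factors are nondecreasing. By Chebyshev's association inequality, it is at least $(\hP-P)[y,b]$ times the mean of $w$ under $\hP(\cdot\mid[y,b])$. By \eqref{dens}, that mean is at least $c\,w(b)$. The right side of \eqref{tri} is at most $w(b)\,\omega[y,b]$, so \eqref{over} follows.

Suppose $s=0$. Put $M:=P[y,b]$ and $z:=M/\bF(y)$, and define $d$ by $P[y,y+d]=M/2$. The left side of \eqref{tri} is $\int w(\rho-1)\dd P$. By association, it is at least $(\hP-P)[y,b]$ times the mean of $w$ under $P(\cdot\mid[y,b])$, and that mean is at least $d/2$. Concavity of $\ln\bF$ gives
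$$\bF(y+jd)\le\bF(y)(1-z/2)^j,\qquad j=0,1,\dots.$$
If $z\le1/2$, then $(1-z/2)^4\le e^{-2z}\le1-z$. So $b\le y+4d$, and the right side of \eqref{tri} is at most $4d\,\omega[y,b]$. If $z>1/2$, then $\bF(y+3jd)\le2^{1-j}M$, and the right side is at most
$$3d\sum_{j\ge0}\omega(\{\bF\le2^{1-j}M\})\le3d\,N[y,b].$$
In both cases \eqref{over} follows.

{\it Step 3: proof of \eqref{up} and \eqref{l1}.} If $y\ge y_0$, then $\{\rho(y)-1\}P[y,b]\le(\hP-P)[y,b]$. Together with \eqref{over} and its mirror image, this gives \eqref{up}.

The set $\{\rho>1\}\cap[y_0,b]$ is empty or is an interval ending at $b$, and similarly on the left. So \eqref{over} and its mirror image give $\int_a^b(\hf-f)_+\le CN[a,b]$. Now \eqref{l1} follows from \eqref{mass}.

{\it Step 4: proof of \eqref{low}.} Suppose $A:=1-\rho(y)>0$, and note that $A<1$. By reflection we may assume that $[y,b]$ carries at least half of the mass of $[a,b]$. Here mass is measured by $\hP$ if $s<0$ and by $P$ if $s=0$. Let $y_1>y$ be the last point of $[y,b]$ at which $\rho\le1$. Convexity in $w$ gives $\rho-1\le-A\{1-w/w(y_1)\}$ on $[y,y_1]$, and the reverse inequality on $(y_1,b]$. Thus
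\begin{equation}\label{cone}
|\rho-1|\ge A\,|1-w/w(y_1)|\qquad\text{on }[y,b].
\end{equation}

Suppose $s<0$, and write $w/w(y_1)=\theta\xi$. Then
$$|\hf-f|=\frac{|\rho-1|}{\rho}\,\hf\ge\frac{1\wedge|\rho-1|}{2}\,\hf\ge\frac A2\,(1\wedge|1-\theta\xi|)\,\hf .$$
We have $|1-\theta\xi|\ge1/4$ on $[1/4,3/8]$ if $\theta\le2$, and on $[5/8,3/4]$ if $\theta\ge2$. So \eqref{dens} and \eqref{l1} give $A\hP[a,b]\le CN[a,b]$. By \eqref{mass}, the same bound holds with $P$ in place of $\hP$.

Suppose $s=0$. Let $t_1<t_2$ divide $[y,b]$ into three parts of probability $M/3$, where $M=P[y,b]$. Put $R:=(t_1-y)/(t_2-t_1)$. If $y_1\ge(t_1+t_2)/2$, then $|1-w/w(y_1)|\ge1/(1+2R)$ on $[y,t_1]$. Otherwise the same bound holds on $[t_2,b]$. So \eqref{cone} and \eqref{l1} give $AM\le C(1+R)N[a,b]$. With $u:=M/\{3F(y)\}$, concavity of $\ln F$ gives
$$R\le\frac{\ln\{F(t_1)/F(y)\}}{\ln\{F(t_2)/F(t_1)\}}=\frac{\ln(1+u)}{\ln\{(1+2u)/(1+u)\}}\le C\ln(e+u).$$
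This proves \eqref{low}.
\end{proof}

\section{Proofs of Theorems \ref{th1} and \ref{th2} and Corollary \ref{co1}}
\begin{proof}[Proof of Theorem \ref{th1}]
Fix $h\le h_0(x)$, and put $p:=Khf(x)$, $Z:=Z(x,p)$ and $\beta:=\beta(x,h)$. We prove that
\begin{equation}\label{det}
1\wedge|\rho(x)-1|\le C(\beta+Z).
\end{equation}
The theorem then follows from Lemma \ref{le2}(i), because $(nhf(x))^{-1/2}>1$ when $np<1$.

In proving \eqref{det} we may suppose that $\beta$ and $Z$ are below a small constant. Each of the two components of $B(x,2p)\setminus B(x,p)$ has probability $p$. If one of them contained no observation, we would have $Z\ge1$. So the window $[x-h,x+h]$, which lies in $B(x,p)$, is contained in $[X_{(1)},X_{(n)}]$.

We claim that every subinterval of the window of length $h/3$ contains a point at which $|\rho-1|\le CZ$. Divide the subinterval into three parts of equal length. By \eqref{win}, each half of each part has probability at least $cp$. There are two cases.
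\begin{itemize}
\item Both outer parts contain knots, $\tau$ and $\tau'$. By \eqref{mass} and Lemma \ref{le2}(ii), the $P$-average of $\rho$ over $[\tau,\tau']$ is within $CZ$ of one. The continuous function $\rho$ takes this value.
\item One outer part contains no knot. Its midpoint $y$ lies between consecutive knots $a<b$, with $P[a,y]\ge cp$, $P[y,b]\ge cp$ and $q(y)\ge p$. Then \eqref{up}, \eqref{low} and Lemma \ref{le2}(ii) give $|\rho(y)-1|\le CZ$.
\end{itemize}
This proves the claim. Choose such points $t_0\in[x-h/3,x]$, $t_1\in[x,x+h/3]$ and $t_2\in[x+2h/3,x+h]$.

Let $L$ be a supporting line at $x$ of the convex function $g:=\phi(f/f(x))$. Then $L(x)=0$ and $0\le g-L\le\beta$ on the window. The function $u:=\phi(\hf/f(x))-L$ is convex there. Since $\phi$ is Lipschitz on $[1/(2K),2K]$, we have $|u(t_i)|\le A:=\beta+CZ$ for $i=0,1,2$. Convexity gives
$$-3A\le u(t_1)-\frac{t_1-x}{t_2-t_1}\{u(t_2)-u(t_1)\}\le u(x)\le u(t_0)\vee u(t_1)\le A .$$
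As $u(x)=\phi(\rho(x))$, this proves \eqref{det}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $\bF(x_v)=v$ and $Z:=Z(x_v,v)$. By reflection and Lemma \ref{le2}(i), it suffices to prove $|\hF(x)-F(x)|\le CvZ$ for all $x\ge x_v$. The term $j=1$ of $Z$ gives $N(\{\bF\le3v\})\le vZ$.

The bound is immediate if $x$ is a knot or lies outside the range of the data, since then $F_n(x-)\le\hF(x)\le F_n(x)$. Otherwise $x$ lies between consecutive knots $a<b$, and it is enough to bound $\int_x^b|\hf-f|$. If $P[a,b]\le2v$, then $[a,b]\subset\{\bF\le3v\}$ and \eqref{l1} suffices.

Let $P[a,b]>2v$, so that $P[a,x]\ge v$. By \eqref{low} and Lemma \ref{le2}(ii),
$$\int_x^b(1-\rho)_+\dd P\le C\,\frac{N[a,b]}{P[a,b]}\int_0^v\ln\left(e+\frac{P[a,b]}u\right){\rm d}u\le CvZ .$$
By \eqref{over}, the integral of $(\rho-1)_+$ over $[x\vee y_0,b]$ is at most $CN[x,b]\le CvZ$. Finally, if $x<y_0$, the mirror image of \eqref{over} gives, on $[x,y_0]$,
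$$\rho-1\le\rho(x)-1\le CN[a,x]/P[a,x]\le CZ .$$
Since $P[x,y_0]\le v$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co1}]
Since $\hf_{(m)}/f_{(m)}=\rho\,(\hF/F)^{m-1}$, we have
$$1\wedge|\hf_{(m)}/f_{(m)}-1|\le2(1\wedge|\rho-1|)+2m|\hF-F|/F .$$
By Theorem \ref{th2} and $q\le2F\bF$, the last term has $L^2$ norm at most $Cm\bF\,(nq)^{-1/2}$. If $\varepsilon_n(x)=1$ there is nothing to prove. Otherwise $\varepsilon_n(x)\ge\{nq(x)\}^{-1/2}$, and Theorem \ref{th1} completes the proof.
\end{proof}

\section{Proofs of Theorem \ref{th3} and Corollaries \ref{co2} and \ref{co3}}
\begin{proof}[Proof of Theorem \ref{th3}]
We have $\int|\hf_{(m)}-f_{(m)}|=2\int(f_{(m)}-\hf_{(m)})_+$. For $u,z\ge0$,
$$1-uz^{m-1}\le(1-u)_++(m-1)(1-z)_+ .$$
Since $F\le e^{-\bF}$, it follows that
\begin{equation}\label{neg}
(f_{(m)}-\hf_{(m)})_+\le e^2\{(1-\rho)_++m|\hF-F|\}\,mfe^{-m\bF}.
\end{equation}
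Theorems \ref{th1} and \ref{th2} now give the first inequality. For the term $(1-\rho)_+$ we keep the weight $f_{(m)}$, and for the other term we use
$$\int m(\bF/n)^{1/2}\,me^{-m\bF}\dd F\le(m/n)^{1/2}.$$

For the second inequality, let $v\le1/2$ and $I_v:=\{v/2<\bF\le v\}$. We claim that
\begin{equation}\label{blk}
\int_{I_v}\varepsilon_nf\le Cv(nv)^{-2/5}.
\end{equation}
This is trivial for $nv<1$, so let $nv\ge1$. Fix $x_1\in I_v$, and put $d:=v/f(x_1)$ and $g:=\phi(f/f(x_1))$. Using \eqref{har} in both directions gives $f\asymp f(x_1)$ on $\{v/8\le\bF\le7v/4\}$. So the convex function $g$ is bounded by $C$ there. That interval extends at least $cd$ beyond each end of $I':=\{v/4\le\bF\le3v/2\}$. Hence $|g'|\le C/d$ on $I'$, and the measure $g''$ gives $I'$ mass at most $C/d$.

Take $h:=cd(nv)^{-1/5}$, with $c$ so small that $h\le h_0$ on $I_v$. By \eqref{win}, $[x-h,x+h]\subset I'$ for $x\in I_v$, and
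$$\beta(x,h)\le C\{g(x+h)+g(x-h)-2g(x)\}=C\int(h-|t-x|)_+\,g''({\rm d}t).$$
Thus $\int_{I_v}\beta(x,h)f(x)\dd x\le Cf(x_1)h^2/d\le Cv(nv)^{-2/5}$. Also $(nhf)^{-1/2}\le C(nv)^{-2/5}$ on $I_v$. This proves \eqref{blk}.

Sum \eqref{blk} and its mirror image over $v=2^{-j}$, $j\ge1$. For every $\mu>0$ we get
\begin{equation}\label{sum}
\int\varepsilon_n\,\mu fe^{-\mu\bF}\le C\left(\frac\mu n\right)^{2/5}\sum_{j\ge1}(\mu2^{-j})^{3/5}e^{-\mu2^{-j-1}}+C\mu e^{-\mu/2}n^{-2/5}\le C\left(\frac\mu n\right)^{2/5}.
\end{equation}
Since $f_{(m)}\le e\,mfe^{-m\bF}$, the choice $\mu=m$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co2}]
(i) Let $d(x)$ be the distance from $F(x)$ to the set of values of $F$ at the ends of the $J$ intervals. This set includes $0$ and $1$. For $h=d(x)/\{2Kf(x)\}\le h_0(x)$, \eqref{win} gives $\beta(x,h)=0$. So $\varepsilon_n\le C(nd)^{-1/2}$. Since $f_{(m)}\le mf$, the set $\{d\le u\}$ has probability at most $2Jmu$ under $f_{(m)}$. Hence $\int d^{-1/2}f_{(m)}\le2(2Jm)^{1/2}$, and Theorem \ref{th3} applies.

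(ii) Here constants may depend on $f$. By Theorem \ref{th3} we may take $m$ large. If $\bF(x)\le m^{-1/2}$, then \eqref{wei} and \eqref{win} give $\beta(x,h)\le C\{hf(x)/q(x)\}^2/\ln m$. Choose $h$ so that
$$hf/q=(2K)^{-1}\wedge\{(\ln m)^2/(nq)\}^{1/5}.$$
This gives $\varepsilon_n\le C\{(\ln m)^{-1/5}(n\bF)^{-2/5}+(n\bF)^{-1/2}\}$. We integrate it using $\int\bF^{-\alpha}f_{(m)}\le C_\alpha m^\alpha$ for $0<\alpha<1$. By \eqref{blk}, the region $\bF>m^{-1/2}$ contributes at most $Cme^{-\sqrt m/4}n^{-2/5}$, which is of smaller order.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co3}]
Put $T:=X_{(n-k)}$, $V:=\bF(T)$ and $\zeta:=|k/(nV)-1|$. The variable $V$ has the Beta$(k+1,n-k)$ law, so $\E(nV/k-1)^2\le3/k$. The event $\Omega:=\{|nV/k-1|\le1/2\}$ therefore fails with probability at most $12/k\le12m/n$, and the loss is always at most $2$. Also $\E[\zeta1_\Omega]\le Ck^{-1/2}\le C(m/n)^{1/2}$.

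On $\Omega$ we have $T>x_0$. Given $T$, the $k$ largest observations are an ordered sample from the $s$-concave density $f_T:=f1_{(T,\infty)}/V$, with distribution function $F_T$. Since $\int\widetilde f_{(m)}\le1$, the loss is at most $2\int(f_{(m)}-\widetilde f_{(m)})_+$. The part of this integral below $T$ is
$$(1-V)^m\le e^{-mk/(2n)}\le(m/n)^{1/2}.$$
Above $T$, apply \eqref{neg} with $(k/n)\widetilde f$ and $1-(k/n)(1-\widetilde F)$ in place of $\hf$ and $\hF$. With $\mu:=mV\asymp mk/n$, the integrand is at most
$$C\left\{(1-\widetilde f/f_T)_++\mu|\widetilde F-F_T|+\zeta(1+\mu\bF_T)\right\}\mu f_Te^{-\mu\bF_T}.$$
Apply Theorems \ref{th1} and \ref{th2} and \eqref{sum} to $f_T$, with sample size $k$. The conditional expectation of the integral is at most $C\{(\mu/k)^{2/5}+(\mu/k)^{1/2}+\zeta\}$. Since $\mu/k\asymp m/n$, the result follows.
\end{proof}

\section{Proofs of Theorem \ref{th4} and Corollary \ref{co4}}
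\begin{proof}[Proof of Theorem \ref{th4}]
We follow the localization scheme of \cite{GJWb,BRW}, with Theorem \ref{th1} supplying tightness. Write $f_n:=f(x_n)$ and $x_{n,t}:=x_n+h_nt$. By the definitions and Assumption \ref{as2},
$$r_n=(nh_nf_n)^{-1/2}=\lambda(x_n)h_n^2/24,\qquad h_nf_n/q_n\to0 .$$
All convergence in $t$ below is uniform on compact sets. Lemma \ref{le1} gives $f(x_{n,t})/f_n\to1$ and $q(x_{n,t})/q_n\to1$. Let $L_n$ be the derivative of $\phi(f(x_{n,t})/f_n)$ at $t=0$, and put
$$g_n(t):=\frac{\phi(f(x_{n,t})/f_n)-L_nt}{r_n},\qquad \widehat g_n(t):=\frac{\phi(\hf(x_{n,t})/f_n)-L_nt}{r_n},$$
with $\phi(0):=\infty$. Then $g_n''\to24$ and $g_n(t)\to12t^2$.

The choice $h=h_n$ gives $\varepsilon_n(x_{n,t})\le(25+o(1))r_n$. By Theorem \ref{th1}, for every $t$ and $M>0$,
\begin{equation}\label{tight}
\limsup_n\Pr\{|\widehat g_n(t)-12t^2|>M\}\le C/M^2,
\end{equation}
with $C$ independent of $t$. As $\widehat g_n$ is convex, its supremum norm and Lipschitz constant on each compact interval are $O_p(1)$. Since $\phi'(1)=-1$, it follows that
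\begin{equation}\label{lin}
\frac{(f-\hf)(x_{n,t})}{r_nf_n}=\widehat g_n(t)-12t^2+o_p(1).
\end{equation}

Because $nh_nf_n\to\infty$ and $h_nf_n\to0$, the local empirical process
$$W_n(t):=-\frac{(F_n-F)(x_{n,t})-(F_n-F)(x_n)}{r_nh_nf_n}$$
converges weakly to $W$. Put $D_n(t):=f_n^{s}D(x_{n,t})/(r_nh_n^2f_n)\ge0$ and $u_n(t):=\{\hf(x_{n,t})/f_n\}^{-s}$. The right derivative of $D_n$ satisfies
$${\rm d}D_n'(t)=u_n(t)\left\{\frac{(f-\hf)(x_{n,t})}{r_nf_n}\dd t-{\rm d}W_n(t)\right\}.$$
The function $u_n$ is unimodal and tends to one in probability, so its variation on compact intervals is $o_p(1)$. Integration by parts and \eqref{lin} give $D_n=H_n-Y_n+o_p(1)$, where
$$H_n(t):=D_n(0)+D_n'(0)t+\int_0^t\!\int_0^v\widehat g_n(z)\dd z\dd v,\qquad Y_n(t):=t^4+\int_0^tW_n .$$

Let $T>1$ and $3(T-1)^2>2M$. No affine function is within $M$ of $12t^2$ at all three points $1$, $(1+T)/2$ and $T$. By \eqref{tight}, for large $T$ and $n$ there are thus rescaled knots in both $[1,T]$ and $[-T,-1]$, with probability close to one. Since $D_n$ vanishes at these two points, $D_n(0)$ and $D_n'(0)$ are $O_p(1)$.

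Hence $(Y_n,H_n,\widehat g_n)$ is asymptotically tight. Take a subsequential limit $(Y,H,H'')$, realized almost surely by Skorokhod's representation. Then $H\ge Y$ and $H''$ is convex. On a compact interval where $H>Y$, the function $D_n$ is eventually positive, so that $\widehat g_n$ is affine there. Then $H''$ is affine there too. Thus \eqref{inv} holds, and uniqueness identifies the limit. By \eqref{lin}, $r_n^{-1}\{\rho(x_n)-1\}$ converges in distribution to $-H''(0)$.

As in the proof of Corollary \ref{co1},
$$m|\hF(x_n)-F(x_n)|/F(x_n)=O_p\{(nq_n)^{-1/2}\}=o_p(r_n).$$
So the factor $(\hF/F)^{m-1}$ does not affect the limit.

Finally, there is a knot within $O_p(h_n)$ of $x_n$, and $|\hF-F_n|\le1/n$ there. By \eqref{lin} and the tightness of $W_n$, the increment of $\hF-F_n$ between this knot and $x_n$ is $O_p(r_nh_nf_n)$. Both $1/n$ and $r_nh_nf_n=(h_nf_n/n)^{1/2}$ are $o\{(q_n/n)^{1/2}\}$.
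\end{proof}

\begin{proof}[Proof of Corollary \ref{co4}]
We have $q_n\sim\delta/m$. So \eqref{chi} or \eqref{wei} gives the stated form of $r_n$, together with $r_n\to0$ and $nq_n\chi_n^2\to\infty$. By Lemma \ref{le1}, $f(x_{n,t})/f(x_n)$ and $q(x_{n,t})/q_n$ tend to one uniformly on compact sets of $t$. By \eqref{chi} or \eqref{wei}, so does $\chi(x_{n,t})/\chi_n$. Hence Assumption \ref{as2} holds.
\end{proof}

\section{Proofs of Theorems \ref{th5} and \ref{th6}}
We use Assouad's lemma and Le Cam's two-point bound (see Tsybakov \cite[Chapter 2]{Tsy}).

\begin{proof}[Proof of Theorem \ref{th5}]
Let $d$ be the length of $I$. On $I$, \eqref{har} gives $f_0\asymp1/(md)$ and $|(\ln f_0)'|\le C/d$. Hence $\lambda_{f_0}\ge c\chi_*/d^2$ there. Put
$$L:=\lceil(\chi_*^2n/m)^{1/5}\rceil,\qquad \eta:=c_0\chi_*/L^2,$$
where $c_0$ is a small constant.

Divide $I$ into $L$ cells of equal length. In the left half of cell $i$, place a rescaled copy of a fixed smooth nonnegative bump of height one. In the right half, place a negative multiple of it, chosen so that the resulting function $\psi_i$ satisfies $\int\psi_if_0=0$. The size of this multiple lies between $c$ and $C$. For $\theta\in\{-1,1\}^L$, let
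$$f_\theta:=f_0\Big(1+\eta\sum_i\theta_i\psi_i\Big).$$
Direct differentiation gives $|\lambda_{f_\theta}-\lambda_{f_0}|\le C\eta L^2/d^2$. For small $c_0$, all the $f_\theta$ therefore belong to the stated class.

The distribution functions $F_\theta$ agree at the ends of the cells. So on cell $i$ the {\it smd} depends only on $\theta_i$. Changing $\theta_i$ changes $F_\theta$ at the midpoint of the cell by at least $c\eta/(mL)$. Since $F_\theta^{m-1}\ge1/2$ on $I$, it changes $F_\theta^m$ there by at least $c\eta/L$. The two {\it smd}s are therefore at least $c\eta/L$ apart in $L_1$ on that cell.

The squared Hellinger distance between the two parent densities is at most $C\eta^2/(mL)\le Cc_0^2/n$. For small $c_0$, Assouad's lemma bounds the maximal risk below by $c\eta\ge c\chi_*^{1/5}(m/n)^{2/5}$.

For the last assertion, take $f_0(x)=2(1-x)$ on $(0,1)$. Its normalized curvature above the median is $(1-s)/4$, so $\chi_*=1/4$ is admissible for all $m\le n$. The upper bound is Theorem \ref{th3}.
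\end{proof}

\begin{proof}[Proof of Theorem \ref{th6}]
Write $q:=\bF(x)\le1/2$, $h_0:=h_0(x)$, $g:=\phi(f/f(x))$ and $G:=\{f/f(x)\}^s$. We choose $h$ and a function $\Delta\ge0$ as follows, always putting $\eta:=\{nhf(x)\}^{-1/2}$.

{\it Case 1: $\beta(x,h_0)\ge\{nh_0f(x)\}^{-1/2}$.} By continuity, choose $h\le h_0$ with $\beta(x,h)=\eta$. On $[x-h,x+h]$ let $\Delta$ be the chord of $g$ minus $g$, and elsewhere let $\Delta=0$. Then $\Delta(x)=\eta/2$ and $\Delta\le\eta$.

{\it Case 2: otherwise.} Take $h=h_0$ and $\Delta(t):=\eta(t-x+h_0)_+/h_0$.

In both cases $g+c_0\Delta$ is convex for $0\le c_0\le1$, and $P(\Delta>0)\le2q$. Also
$$\eta/2\le\Delta(x)\le\eta,\qquad (nq)^{-1/2}\le\eta\le C,\qquad \varepsilon_n(x)\le2\eta .$$
We claim that
\begin{equation}\label{cs}
\int(\Delta/G)^2f\le C/n .
\end{equation}
In Case 1 this follows from \eqref{win}. In Case 2 we have $\eta^2q=2K/n$. If $s=0$, the claim follows from $\bF(x+u)\le q\exp\{-uf(x)/q\}$ for $u\ge0$.

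If $s<0$, then $G\ge c$ on $S\cap[x-h_0,\infty)$ by \eqref{har}. Put $G=\infty$ where $f=0$. For a large constant $C_1$ we have $G(x+C_1h_0)\ge2$. Otherwise $f\ge2^{1/s}f(x)$ on $[x,x+C_1h_0]$, and this interval would have probability above $q$. By convexity, $G(t)\ge(t-x)/(C_1h_0)$ for $t\ge x+C_1h_0$. So $\Delta/G\le C\eta$, which proves \eqref{cs}.

On $S$, define
$$f_*:=f(x)\,\phi^{-1}(g+c_0\Delta),\qquad z:=1-\int f_*,\qquad f_1:=f_*/(1-z).$$
Then $f_1$ is an $s$-concave density. Differentiation in $c_0$ gives $0\le1-f_*/f\le c_0\Delta/G$. By \eqref{cs} and the Cauchy--Schwarz inequality,
$$z\le Cc_0(q/n)^{1/2}\le Cc_0q\eta,\qquad \int(f_1/f-1)^2f\le Cc_0^2/n .$$
Fix $c_0$ so small that the two laws of the sample are within total variation distance $1/2$, and that
$$f_*(x)/f(x)=\phi^{-1}(c_0\Delta(x))\le1-c_0\eta/4 .$$
If $q_*$ is small enough, then $f_1(x)/f(x)\le1-c_0\eta/8$. Whatever the value of $T_n$, its losses at $f$ and $f_1$ then add up to at least $c_0\eta/8$. Le Cam's bound completes the proof.
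\end{proof}

\end{document}
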